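# Approximating Markov Models with Hidden State by Polynomial-Size Deterministic Automata that Mark and Reread Their Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic deterministic finite automata (PDFAs) are attractive substitutes for Hidden Markov Models (HMMs), because their state is a function of the observations. However, approximating an $n$-state HMM to constant error in total variation can require $2^{\Omega(\sqrt n)}$ PDFA states. We show that this cost disappears if the automaton may reread the trajectory and attach one bit to each symbol as it is produced. For every $n$-state HMM over a binary alphabet and every horizon $L$, we construct such an automaton with $\mathrm{poly}(n,L,1/\varepsilon)$ states. It gives every trajectory of length at most $L$ at least $1-\varepsilon$ times its true probability. Larger alphabets are handled by binary encoding, and no mixing, rank or distinguishability condition is needed. Without the extra bits we obtain a quasi-polynomial bound, which is polynomial for polylogarithmic horizons. The HMM is assumed known: the results concern representation, not learning from samples.

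## 1 Introduction

Hidden Markov Models describe a sequence of observations through a state that is never seen. To predict with one, we must summarize the past, usually by the posterior distribution over the $n$ hidden states. In this paper we ask how small a deterministic finite-state predictor for an HMM can be.

Gavaldà, Keller, Pineau and Precup (2006) proposed to replace an HMM by a PDFA. They showed that a small PDFA always exists when error is measured in the $L_\infty$ distance. This approach has two limitations. First, the $L_\infty$ guarantee says nothing about trajectories of probability below $\varepsilon$, and these often carry all the mass.

Second, under stronger distances there may be no small PDFA. Discretizing the posterior takes a number of states exponential in $n$. Remembering the last $O(\log n/\varepsilon)$ binary observations gives an average excess log-loss of $\varepsilon$ per symbol, but takes $n^{O(1/\varepsilon)}$ states (Sharan et al., 2018). For total variation, a superpolynomial cost is unavoidable (Section 6).

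The source of this cost is that a PDFA sees each observation only once. We let it go back over the trajectory, and let it mark each new symbol with one bit. The machine remains deterministic: its state and its marks are functions of the observations. We prove that **every HMM is then approximated, over a finite horizon, by an automaton of polynomial size**. The guarantee holds for each trajectory separately, so it implies bounds in total variation and in Kullback-Leibler divergence. For unbounded trajectories, $\mathrm{poly}(n,1/\varepsilon)$ states give an excess log-loss rate of $\varepsilon$.

Such an automaton has only $O(\log(nL/\varepsilon))$ bits of working memory, in general far too few to hold a posterior. Recomputing the posterior by recursive halving (Savitch, 1970) would take $(nL/\varepsilon)^{O(\log L)}$ states. We instead use the marks to record roughly how probable the trajectory is. We then sum over hidden paths by a state-splitting and contraction procedure, which has logarithmically many rounds and needs a constant number of bits per round.

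We do not know whether polynomial size is always possible without marks. Theorem 3 gives the bound we can prove in that case.

## 2 Background

A *probabilistic nondeterministic finite automaton* (PNFA) with $n$ states over $\Sigma=\{0,1\}$ consists of a probability row vector $b_0$ and nonnegative $n\times n$ matrices $A_0,A_1$ whose sum is stochastic. The probability that its output begins with $d=\sigma_1\dots\sigma_k$ is
$$P(d)=b_0A_{\sigma_1}\cdots A_{\sigma_k}\mathbf 1 .$$
An HMM with emission probabilities $O$ and transition matrix $T$ is the case $A_\sigma(i,j)=O(i,\sigma)T(i,j)$.

For a larger alphabet, write each symbol with $\lceil\log_2|\Sigma|\rceil$ bits. The encoded process is a binary PNFA with fewer than $2n|\Sigma|$ states, each a pair of a hidden state and a proper prefix of a code word. We therefore consider only binary models.

**Definition 1.** *A **two-way PDFA** has a finite set of states, an initial state, and a head on a tape that holds the output so far between two end markers. States are of two kinds.*

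- *In a scanning state, the state and the cell under the head determine the next state and a move left or right.*
- *In an emitting state $q$, entered at the right end, the machine draws $\sigma$ with probability $O(q,\sigma)$. It appends the cell $(\sigma,m(q))$ and enters a state determined by $q$ and $\sigma$. The bit $m(q)$ is the **mark**.*

*Cells are never changed, and every scan must reach an emitting state. The automaton is **unmarked** if $m$ is identically zero.*

The whole run is determined by the observations. We write $Q(d)$ for the product of the emission probabilities along the run on $d$. An ordinary PDFA is the case with no scanning states. Definition 1 is a generative form of the deterministic 1-limited automaton, which may rewrite a cell only on its first visit and recognizes only regular languages (Hibbard, 1967; Pighizzini and Pisoni, 2014).

We describe scans by *programs*. A program of size $S$ is a deterministic machine with $S$ states that halts on every input. Each nonfinal state names a tape cell and branches on its content, and each final state carries an output number. On tapes of length at most $L$, a two-way automaton simulates it with $O(SL)$ states by keeping track of the head position.

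We use one concentration inequality, which follows from Azuma's inequality by revealing the values of the permutations one at a time (Maurey, 1979). Let $X$ be a function of independent uniform permutations of sets of total size $r$. If exchanging two values of one permutation changes $X$ by at most $c$, then
$$\Pr[\,|X-EX|\ge z\,]\le 2\exp\left(-\frac{z^2}{2rc^2}\right).\tag{1}$$

## 3 Approximating HMMs with two-way PDFAs

All constants hidden in exponents are absolute, and $0<\varepsilon<1$ throughout.

**Theorem 1.** *Let $P$ be generated by a binary HMM or PNFA with $n$ states, and let $L\ge1$. There is a two-way PDFA, using marks, with $(2nL/\varepsilon)^{O(1)}$ states such that*
$$Q(d)\ge(1-\varepsilon)P(d)\qquad\text{for every $d$ with } |d|\le L.\tag{2}$$
*Given rational parameters of the model, it can be constructed in randomized polynomial time, with failure probability at most $\varepsilon$.*

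On trajectories of length $L$, (2) gives total variation distance at most $\varepsilon$ and $\mathrm{KL}(P\|Q)\le-\ln(1-\varepsilon)$.

The proof uses two tools. The first is proved in Sections 4 and 5.

**Theorem 2.** *Let $k\le L$. Let $C_0$ be a row vector, $C_1,\dots,C_k$ square matrices and $C_{k+1}$ a column vector, all nonnegative and of dimension $n$. Suppose each entry is computed from the tape by a program of size at most $S$. Let $Z$ be a set of at most $2^h$ tapes, $h\ge1$, on which every product $C_i\cdots C_j$ with $i\le j$ has entries at most $M$, an integer at least $2$.*

*For $0<\zeta<1$, there is a program of size $S\cdot(nLMh/\zeta)^{O(1)}$ that computes $C_0\cdots C_{k+1}$ within additive error $\zeta$ on every tape in $Z$. It has $(nLMh/\zeta)^{O(1)}$ possible outputs. It can be constructed in randomized polynomial time, with failure probability at most $\zeta$.*

Theorem 2 does not apply usefully to the matrices of an HMM. Their product is typically exponentially small, and a fixed rescaling can make it exponentially large. The second tool shows that one bit per step keeps the scale under control.

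Let $B_1,\dots,B_k$ have entries at least $\theta>0$ and row sums at most $1$. Let $b$ be a probability vector with entries at least $\theta$, and put $R=\lceil1/\theta\rceil$. Given bits $m_1,\dots,m_k$, define
$$C_i=R^{m_i}B_i,\qquad w_i=bC_1\cdots C_i\mathbf 1 .$$
Call the bits *balanced* if, for each $i<k$, $m_{i+1}=1$ implies $w_i\le2$ and $m_{i+1}=0$ implies $w_i\ge1/2$.

**Claim 1.** *For balanced bits, $1/(2R)\le w_i\le2R$ for all $i\le k$, and every product $C_i\cdots C_j$ has row sums at most $4R^3$.*

*Proof.* We have $w_0=1$. If $m_{i+1}=1$ then $w_i\le w_{i+1}\le Rw_i\le 2R$. Otherwise $1/(2R)\le w_i/R\le w_{i+1}\le w_i$. The first statement follows by induction.

Every entry of $bC_1\cdots C_{i-1}$ is at least $1/(2R^2)$: it is at least $\theta$ for $i=1$, and at least $\theta w_{i-2}$ for $i\ge2$. Hence each row sum of $C_i\cdots C_j$ is at most $2R^2w_j\le4R^3$. ∎

*Proof of Theorem 1.* Put $\delta=\varepsilon/(2L+1)$ and $\theta=\delta/(2n)$. With $J$ the all-ones matrix, let
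$$B_\sigma=(1-\delta)A_\sigma+\theta J,\qquad b=(1-\delta)b_0+(\delta/n)\mathbf 1^{\top}.\tag{3}$$
These define a PNFA whose distribution satisfies $P'(d)\ge(1-\delta)^{|d|+1}P(d)$.

Suppose the tape holds $d=\sigma_1\dots\sigma_k$, with $k<L$, and that its marks are balanced for $B_{\sigma_1},\dots,B_{\sigma_k}$. Define
$$v_\sigma=b\,C_1\cdots C_k\,(B_\sigma\mathbf 1)=w_k\,P'(\sigma\mid d).$$
Then $v_0+v_1=w_k$ and $v_\sigma\ge1/(2R^2)$. Each factor depends on at most one cell. By Claim 1, Theorem 2 applies to the set of all balanced tapes of length $k$, with $M=4R^3$ and $h=2L$. Taking $\zeta=\delta/(4R^2)$ gives programs that compute estimates $\hat v_\sigma$ with relative error at most $\delta/2$.

The automaton keeps $k$ in its state and runs the two programs. It emits $\sigma$ with probability $\hat v_\sigma/(\hat v_0+\hat v_1)$, and it sets the new mark to $1$ exactly when $\hat v_0+\hat v_1<1$. The marks therefore remain balanced. Moreover,
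$$Q(\sigma\mid d)\ge\frac{1-\delta/2}{1+\delta/2}\,P'(\sigma\mid d)\ge(1-\delta)P'(\sigma\mid d).$$
Multiplying these inequalities gives $Q(d)\ge(1-\delta)^{2L+1}P(d)\ge(1-\varepsilon)P(d)$ for $|d|\le L$. After $L$ symbols, the automaton emits fair bits.

There are $2L$ programs, each of polynomial size, and at most two outputs are stored at a time. The construction fails with probability at most $2L\zeta\le\varepsilon$. ∎

The proof also covers partially observable models with a finite action set $\mathcal A$. Each cell then records the action taken, the pending action is held in the state, and the matrices are indexed by an action and an observation. The size becomes $(2nL|\mathcal A|/\varepsilon)^{O(1)}$. Since (2) holds for every action sequence, it holds under every policy.

The horizon can be removed if we allow a small loss per symbol.

**Corollary 1.** *For every binary HMM or PNFA with $n$ states there is a two-way PDFA, using marks, with $(2n/\varepsilon)^{O(1)}$ states such that, for trajectories $d$ of every length,*
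$$Q(d)\ge \frac{e^{-\varepsilon|d|}}{2n}\,P(d).$$

*Proof.* Apply Theorem 1 with the uniform initial distribution, accuracy $1/2$ and horizon $L=\lceil\ln(2n)/\varepsilon\rceil$. Restart the automaton every $L$ symbols, ignoring the earlier cells. Any distribution over hidden states is entrywise at most $n$ times the uniform one. So each of the at most $|d|/L+1$ blocks loses a factor of at most $2n$. ∎

The following version without marks is proved in Appendix A.

**Theorem 3.** *In the setting of Theorem 1, let $\Lambda=16nL/\varepsilon$. There is an unmarked two-way PDFA satisfying (2) with $\Lambda^{O(1+\log L/\log\log\Lambda)}$ states.*

This is polynomial when $L$ is at most a fixed power of $\log\Lambda$. In particular, the guarantee of Corollary 1 holds with polynomially many states and no marks when $1/\varepsilon$ is at most a fixed power of $\log n$.

## 4 A path-summing algorithm

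We now construct the program of Theorem 2. The first step is to write the product as a sum over paths in a graph with in-degrees and out-degrees at most $2$.

Take a source $s$, then $k+1$ layers of $n$ vertices, then a sink $t$. We count $s$ and $t$ as layers too. Represent each entry $c$ of each factor by $M$ parallel edges of weight $\min(1,c/M)$ between consecutive layers. Join each layer vertex to its outgoing edges through a binary tree, and to its incoming edges through another. Tree edges have weight $1$.

The graph is acyclic and has $V\le4(k+2)n^2M$ vertices. Let $W(u,w)$ be the total weight of the paths from $u$ to $w$, with $W(u,u)=1$. On tapes in $Z$,
$$W(s,t)=C_0\cdots C_{k+1},\qquad W(u,w)\le n^2M^3 .$$
For the bound, note that at most $nM$ paths lead from $u$ to the next layer, and at most $nM$ lead from the previous layer to $w$. Between layer vertices the total weight is at most $M$. Put $Y=2Vn^2M^3$.

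The algorithm works on many copies of this graph, and we call the original vertices *types*. A *network* consists of nodes and wires.

- Each node has a type, one or two in-ports, and one or two out-ports. It is *simple* if it has one of each.
- The tail of a wire is an out-port or the symbol $\top$. Its head is an in-port or the symbol $\bot$.
- Each port lies on exactly one wire. It is *loose* if the other end is $\top$ or $\bot$.
- Along a wire, types increase in a fixed topological order, with $\top$ first and $\bot$ last.

The initial network has nodes $(v,i)$ for each type $v$ and $1\le i\le N$, where $N$ is chosen in Section 5. Their ports correspond to the edges at $v$, with a single loose port on any side where $v$ has no edge. For an edge from $u$ to $w$ of weight $\omega$, we join the corresponding ports of $(u,i)$ and $(w,i)$ if $i\le\lfloor\omega N\rfloor$. Otherwise both ports are loose.

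To **shuffle** a network, choose for each type a uniform permutation of its in-ports and one of its out-ports, all independently. Move the heads and tails of the wires accordingly. The algorithm uses three operations, each containing one shuffle.

**Out-splitting.** Shuffle. Replace each node $z$ by nodes $(z,j)$ of the same type, one for each out-port $j$ of $z$. Then replace each wire $e$ as follows.

- If its head is in-port $i$ of $z'$, create a wire $(e,j')$ for each out-port $j'$ of $z'$, with head at in-port $i$ of $(z',j')$. If its head is $\bot$, create one wire $(e,1)$ with head $\bot$.
- If the tail of $e$ is out-port $j$ of $z$, the tail of $(e,j')$ is out-port $j'$ of $(z,j)$. A tail $\top$ stays $\top$.

Thus $(z,j)$ has the in-degree of $z$. Its out-degree is that of the node reached through port $j$, or $1$ if that port is loose.

**In-splitting.** This is the same operation with all directions reversed.

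**Contraction.** Take two disjoint copies of the network. In the first copy, select every simple node whose type is not $s$ or $t$. Shuffle the union. Remove the selected nodes, joining the two wires at each into one. Wires from $\top$ to $\bot$ are kept for bookkeeping.

Each operation at most doubles the number of wires, and never reduces the number of nodes of any type. Nodes of type $s$ always have one in-port, which is loose. Nodes of type $t$ always have one out-port, which is loose.

Table 1. Path-summing algorithm

| Step | |
|---|---|
| Build the initial network, with $N$ nodes of each type | INITIALIZING |
| Repeat $K$ times: | |
| &emsp; Out-split, then in-split | SPLITTING |
| &emsp; Contract | CONTRACTING |
| Return the number of wires from type $s$ to type $t$, divided by $2^KN$ | COUNTING |

Table 1 summarizes the algorithm. A small program cannot store these networks, but it can move around in them.

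**Claim 2.** *The algorithm can be carried out by a program of size $S\cdot(VN)^{O(1)}2^{O(K)}$, with at most $2N8^K+1$ possible outputs. The program depends on random tables that are chosen once, independently of the tape. For each fixed tape, the resulting shuffles have the distribution specified above.*

*Proof.* After $r$ operations, a node has a label $(v,i,j_1,\dots,j_r)$, where $v$ is its type, $i\le N$, and each $j$ is $1$ or $2$. The program has one register holding a label. For each intermediate network we implement two procedures.

- *Inspect* reports whether the label is a node and, if so, its degrees. It leaves the register unchanged.
- *Cross* takes a port of the current node. If the port is loose, it says so and leaves the register unchanged. Otherwise it puts the node at the other end in the register and reports the arrival port.

In the initial network, these need one call to a program for a matrix entry. We show that each later network needs only a constant number of control states beyond the procedures of its predecessor.

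For a shuffle, fix for each type and side a uniform permutation of all pairs (label, port number), whether or not they are actual ports. Send each port to the next actual port on its cycle. This induces a uniform permutation of the actual ports, because deleting an element from the cycle notation of a uniform permutation leaves a uniform permutation. Fresh tables are used for each shuffle, so this remains true given the earlier ones.

The induced permutation is evaluated by applying the table until Inspect confirms an actual port. Its inverse is evaluated in the same way. Neither needs a counter. To cross a shuffled wire, invert the permutation at the starting port, cross the old wire, and apply the permutation at the arrival port. If the old port is loose, undo the first step.

For an out-split, the label $(z,j)$ is a node when $z$ is a node with an out-port $j$. To find its out-degree, cross that port, remember the arrival port, inspect, and cross back. To cross a new wire, cross the old one and update the last digit as the definition prescribes. In-splitting is symmetric, and copying adds a digit that crossing leaves alone.

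For a removal, Inspect can tell from the type, the last digit and the degrees whether a node is selected. To cross, keep going until an unselected node is reached. If a loose port is met at a selected node, go back until an unselected node is reached; this is the starting node. Again no counter is needed.

Finally, the main loop runs through the labels of type $s$ and their out-ports, and counts the wires ending at type $t$. A state of the program consists of the loop variable, the counter, the register, $O(K)$ control states of constant size, and a state of one entry program. The tables are built into the transitions. All procedures halt for every tape and every choice of tables. ∎

## 5 Analysis

We show two things. The expected number of paths from $s$ to $t$ doubles in each round, up to a small error. Meanwhile, the expected number of paths that still visit an intermediate node stays below a fixed bound. After logarithmically many rounds, the latter paths are negligible.

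Fix a tape in $Z$. For a network, let $F(u,w)$ be the number of wires from type $u$ to type $w$, allowing $u=\top$ and $w=\bot$. Let $p^-(v)$ and $p^+(v)$ be the numbers of in-ports and out-ports of type $v$. Let $\tau(v)$ be the sum, over nodes of type $v$, of in-degree times out-degree. Always
$$N\le p^\pm(v)\le\tau(v)\le2p^\pm(v).\tag{4}$$
Let $\kappa$ be the diagonal matrix with entries $\tau(v)/(p^-(v)p^+(v))$, and with entry $0$ at $\top$ and $\bot$. Define
$$G=F+F\kappa F+F\kappa F\kappa F+\cdots,\qquad \alpha(v)=\frac{G(\top,v)}{p^-(v)},\qquad\beta(v)=\frac{G(v,\bot)}{p^+(v)}.$$
The series is finite, since types increase along wires. After a shuffle, a given wire into type $v$ and a given wire out of it meet at a node with probability $\kappa(v)$. So $G$ gives expected numbers of paths.

We have
$$G(v,\bot)=F(v,\bot)+\sum_wF(v,w)\frac{\tau(w)}{p^-(w)}\beta(w),$$
and row $v$ of $F$ sums to $p^+(v)$. Backward induction gives $\beta\ge1$, and symmetrically $\alpha\ge1$.

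Initially $\kappa(v)=1/N$. For distinct types, $G(u,w)/N$ is then the path sum $W(u,w)$ with each weight rounded down to a multiple of $1/N$. There are at most $2V$ edges, and at most $2N$ loose ports on each side of each type. Hence, initially,
$$\alpha,\beta\le Y,\qquad G\le Y^2N\ \text{ entrywise},\qquad\left|\frac{G(s,t)}N-W(s,t)\right|\le\frac{2V(n^2M^3)^2}{N}\le\frac{Y^2}N.\tag{5}$$

For one operation, let $\bar F,\bar p^\pm,\bar\tau$ be the expected new values, given the current network. Define $\bar\kappa,\bar G,\bar\alpha,\bar\beta$ from them by the formulas above. We call all of these the *ideal* values. By linearity they satisfy (4), and the same induction gives $\bar\alpha,\bar\beta\ge1$.

**Claim 3.** *In every operation $\bar G\le2G$ entrywise. For each type, the following hold.*

1. *In an out-split, for some $\gamma\in[1,2]$ depending on the type,*
$$\bar p^-=\tau,\quad\bar p^+=\gamma p^+,\quad\bar\tau=\gamma\tau,\quad\bar\alpha=\alpha,\quad\bar\beta=\beta/\gamma .$$
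*Also $\bar G(s,t)=G(s,t)$. The symmetric statement holds for an in-split.*
2. *In a contraction, with $\nu$ the number of selected nodes of the type, the new value of $\tau$ is exactly $2\tau-\nu$. Also $\bar\alpha=\alpha$, $\bar\beta=\beta$ and $\bar G(s,t)=2G(s,t)$.*

*Proof.* (1) After the shuffle, a wire into type $w$ ends at a node of expected out-degree $D(w)=\tau(w)/p^-(w)\in[1,2]$. Regard $D$ as a diagonal matrix, with entry $1$ at $\top$ and $\bot$. Then $\bar F=FD$. Define $\gamma(v)$ by $\sum_wF(v,w)D(w)=\gamma(v)p^+(v)$, where the sum includes $\bot$. This gives $\bar p^+=\gamma p^+$. The new number of in-ports is exactly $\tau$.

The new $\tau(v)$ is a sum over the wires leaving type $v$. Each contributes the in-degree at its tail times the out-degree at its head. These two factors depend on different permutations, and the first has mean $\tau(v)/p^+(v)$. Hence $\bar\tau=\gamma\tau$.

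It follows that $\bar\kappa=1/p^+$, so $D\bar\kappa=\kappa$ and $\bar G=GD$. The remaining statements follow, using $D(t)=1$.

(2) Copying replaces $F,\kappa,G$ by $F_2=2F$, $\kappa_2=\kappa/2$ and $2G$. Removal leaves $\bar p^\pm=2p^\pm-\nu$ and $\bar\tau=2\tau-\nu$. Define diagonal matrices
$$r^\pm=\frac{\bar p^\pm}{2p^\pm},\qquad\lambda=\frac{\nu}{4p^-p^+},$$
with $r^\pm=1$ and $\lambda=0$ at $\top$ and $\bot$.

A sequence of wires becomes one new wire when consecutive wires meet at selected nodes and neither outer end is at a selected node. These events involve distinct permutations, so
$$\bar F=r^+Hr^-,\qquad H=F_2+F_2\lambda F_2+F_2\lambda F_2\lambda F_2+\cdots .$$
Moreover $r^-\bar\kappa\,r^+=(2\tau-\nu)/(4p^-p^+)=\kappa_2-\lambda$. Therefore
$$\bar G=r^+\big(H+H(\kappa_2-\lambda)H+\cdots\big)r^-=r^+(2G)\,r^-.$$
The last equality follows by expanding each $\kappa_2$ in the series for $2G$ as $\lambda+(\kappa_2-\lambda)$. Since $r^+(s)=r^-(t)=1$, the statements follow. ∎

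We now fix the parameters:
$$K=\left\lceil\log_2\frac{22VY^6}{\zeta}\right\rceil,\quad\xi=\frac{\zeta}{32K},\quad g=27^KY^2,\quad\eta=\frac{\xi}{200V^2g^2},$$
$$U=4V8^K,\qquad N=\left\lceil\frac{144U}{\eta^2}\left(h+\ln\frac{36KV^2}{\zeta}\right)\right\rceil .$$
Both $2^K$ and $N$ are polynomial in $n,L,M,h,1/\zeta$. No network in the algorithm has more than $UN$ wires.

**Claim 4.** *With probability at least $1-\zeta$ over the tables, the following holds for every tape in $Z$ and each of the $3K$ operations. The new $G$ is within $\xi N/10$ of $\bar G$ entrywise, and the new $p^\pm,\tau,\alpha,\beta$ are within a factor $e^{\xi}$ of their ideal values.*

*Proof.* Use primes for the new values. There are at most $6V^2$ entries in $F',p'^\pm,\tau'$.

In a split, each entry is either constant or a sum over wires of terms in $[1,4]$. An exchange in one permutation affects two terms, so it changes the entry by at most $6$. In a contraction, only $F'$ is random. An exchange alters two of the chains that are joined into wires, so it changes an entry by at most $2$.

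The permutations have total size at most $2UN$. By (1), a given entry differs from its ideal value by more than $\eta N$ with probability at most $2\exp(-\eta^2N/(144U))$. By the choice of $N$ and a union bound over entries, operations and tapes, no such deviation occurs, except with probability $\zeta$. Assume this from now on.

We proceed by induction on the operations. By (5), Claim 3 and the induction hypothesis, the bound on the entries of $G$ at most triples in each operation. So $\bar G\le gN$. By (4), $p'^\pm$ and $\tau'$ have relative error at most $\eta$. Hence $\kappa',\bar\kappa\le2/N$ and $|\kappa'-\bar\kappa|\le8\eta/N$.

The relations $(I+\bar G\bar\kappa)\bar F=\bar G$ and $F'(I+\kappa'G')=G'$ give
$$G'-\bar G=(I+\bar G\bar\kappa)(F'-\bar F)(I+\kappa'G')+\bar G(\kappa'-\bar\kappa)G'.$$
Let $\Delta N$ be the largest absolute entry on the left. The row sums of $I+\bar G\bar\kappa$ are at most $3Vg$, and the column sums of $I+\kappa'G'$ are at most $3V(g+\Delta)$. Thus
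$$\Delta\le(9V^2+8V)\,g(g+\Delta)\eta\le0.085\,(\xi+\Delta),$$
so $\Delta\le\xi/10$. Since $\bar G(\top,v)$ and $\bar G(v,\bot)$ are at least $N$, these entries have relative error at most $\xi/10$. The bounds for $\alpha'$ and $\beta'$ follow. ∎

The next claim is the core of the analysis. A type keeps many nodes through a contraction only if the splits have left many of them non-simple. That can happen only when the splits have reduced $\alpha\beta$, which never falls below $1$.

**Claim 5.** *On the event of Claim 4, for every type other than $s$ and $t$, the quantity $\Psi=\tau(\alpha\beta)^3$ grows by a factor of at most $e^{32\xi}$ per round.*

*Proof.* Use subscripts $0,1,2,3$ for the values before the round and after its three operations. Let $\gamma$ and $\gamma'$ be the factors of Claim 3 for the out-split and the in-split. Claims 3 and 4 give
$$\tau_2\le e^{2\xi}\gamma\gamma'\tau_0,\qquad\frac{\tau_2}{p_2^-}\le e^{4\xi}\gamma,\qquad\frac{\tau_2}{p_2^+}\le e^{2\xi}\gamma',\qquad\alpha_3\beta_3\le e^{6\xi}\frac{\alpha_0\beta_0}{\gamma\gamma'}.$$

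A non-simple node with degrees $i,j\in\{1,2\}$ satisfies $ij\le2(ij-i)+2(ij-j)$. Summing over nodes,
$$\tau_2-\nu\le2(\tau_2-p_2^-)+2(\tau_2-p_2^+).$$
Using $1-1/x\le\ln x$ and $1+x\le e^x$, we obtain
$$\tau_3=2\tau_2-\nu\le\tau_2\left(1+2\ln\frac{\tau_2^2}{p_2^-p_2^+}\right)\le\tau_2\left(\frac{\tau_2^2}{p_2^-p_2^+}\right)^2\le e^{14\xi}(\gamma\gamma')^3\tau_0 .$$
Multiplying by the bound on $(\alpha_3\beta_3)^3$ proves the claim. ∎

*Proof of Theorem 2.* Choose tables for which Claim 4 holds. Initially $\Psi\le4NY^6$. After $K$ rounds, Claim 5 gives $\Psi\le4eNY^6\le11NY^6$ for all types other than $s$ and $t$.

Consider the final network. Since $F(\top,s)\kappa(s)=1$, we have $G(s,v)\le G(\top,v)$. Likewise $G(v,t)\le G(v,\bot)$. Therefore
$$0\le G(s,t)-F(s,t)\le\sum_{v\ne s,t}G(s,v)\kappa(v)G(v,t)\le\sum_{v\ne s,t}\tau(v)\alpha(v)\beta(v)\le11VNY^6,$$
where the last step uses $\alpha\beta\ge1$.

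By Claims 3 and 4, the final value of $G(s,t)/(2^KN)$ differs from the initial value of $G(s,t)/N$ by at most $3K\xi/10$. Together with (5), this gives
$$\left|\frac{F(s,t)}{2^KN}-W(s,t)\right|\le\frac{11VY^6}{2^K}+\frac{3K\xi}{10}+\frac{Y^2}N\le\frac\zeta2+\frac\zeta{100}+\frac\zeta{32}<\zeta .$$
Claim 2 gives the size and the number of outputs. To construct the program, draw the tables and list its states and transitions. ∎

## 6 Illustration

We first show that rereading is necessary, using the standard index problem of one-way communication (Kremer et al., 1999). Let $k$ be a power of two. An HMM secretly chooses a uniform index $i\le k$. It emits fair bits $y_1,\dots,y_k$, remembering $y_i$. It then emits $i$ in binary, and finally $y_i$. This takes $n=O(k^2)$ states and horizon $L=k+\log_2k+1$.

Suppose an ordinary PDFA with $S$ states is within total variation distance $1/8$ of this model. Use its more probable last symbol as a guess for $y_i$. Consider a prefix $(y,i)$ on which the guess is wrong, with probability $p$ under the HMM and $q$ under the PDFA. The PDFA gives the correct bit some probability $c\le1/2$. The two extensions of the prefix then contribute at least $(p-qc)+q(1-c)\ge p$ to the $L_1$ distance. So the guess is wrong with probability at most $1/4$.

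The guess depends only on $i$ and on the state $X$ reached after $y$. By Fano's inequality and concavity of the binary entropy $H_2$,
$$k-\log_2S\le H(y\mid X)\le\sum_iH(y_i\mid X)\le kH_2(1/4)<0.82k .$$
Hence $S\ge2^{0.18k}=2^{\Omega(\sqrt n)}$. Here a two-way PDFA simply walks back and reads $y_i$. Theorem 1 shows that polynomial size suffices even when the relevant information is spread over the whole trajectory.

A second example explains the shuffles. Consider a directed path on $k$ vertices, each with an additional loose out-port. Without shuffling, an out-split only moves each branching one step backward along the main path. Only one more node on that path becomes simple per round, so $\Omega(k)$ rounds are needed. The splits do create many simple nodes, but these all lie on side branches. Shuffling reroutes the main paths through them, which is why logarithmically many rounds suffice.

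## 7 Discussion and future work

Earlier deterministic approximations of HMMs read the trajectory once. They include the prefix tree of Gavaldà et al. (2006), the bounded windows of Sharan et al. (2018), and the finite-state filters of Feng and Meng (2026) for a fixed HMM with positive transitions. For exact language recognition on inputs of unbounded length, two-way motion alone does not make determinization polynomial, at least over growing alphabets (OpenAI, 2026).

For 0/1 matrices, Theorem 2 concerns graphs with polynomially many paths. The reachability algorithm of Allender and Lange (1998) for unambiguous graphs uses $O(\log^2n/\log\log n)$ bits. Apers and Edenhofer (2024) count paths in few-path graphs in quantum logarithmic space. Neither gives a deterministic program of polynomial size, which is why Sections 4 and 5 are needed. Our programs contain random tables, so they do not give a uniform deterministic logarithmic-space algorithm.

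Several ingredients come from earlier work. The marks are a one-bit version of the scaling coefficients of the forward algorithm (Rabiner, 1989). The perturbation (3) is the fixed-share device of Herbster and Warmuth (1998). Turning estimates that are good to a polynomial factor into accurate ones is a theme of Sinclair and Jerrum (1989). State splitting is standard in symbolic dynamics (Lind and Marcus, 1995), and the removal of simple nodes resembles tree contraction (Miller and Reif, 1985). Navigating a tower of graphs with a constant number of bits per level follows Reingold (2008) and Rozenman and Vadhan (2005). Permuting a subset by walking along cycles is described by Black and Rogaway (2002).

We have shown that, over a finite horizon and up to error $\varepsilon$, the hidden state of an HMM can be replaced at polynomial cost by deterministic access to a marked history. The main question left open is whether the marks can be dropped for all horizons. We have not tried to reduce the degree of the polynomial, which is large. Finally, the construction starts from a known model. It does not avoid the hardness of learning from samples, which already holds for ordinary PDFAs under the noisy parity assumption (Kearns et al., 1994). It would be interesting to find a distinguishability condition under which two-way PDFAs can be learned directly.

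## Appendix A: Approximation without marks

A polynomial number of states can hold logarithmically many marks. We therefore multiply that many matrices at a time, and recurse.

*Proof of Theorem 3.* Take $\delta,\theta,b,B_\sigma$ as in (3). Let $\ell=\lceil\log_2\Lambda\rceil$, and let $D\ge1$ be the least integer with $\ell^D\ge L$. Put
$$\rho=\frac{\delta}{4\ell L},\qquad\rho_0=0,\qquad\rho_{j+1}=\ell\rho_j+\rho .$$
Then $\rho_j\le\rho\ell^D\le\delta/4$ for $j\le D$.

We use the following observation. In a nonempty product of matrices with entries in $[\vartheta,1]$, any two entries are within a factor $\vartheta^{-2}$ of each other. This is clear for one factor. Otherwise write the product as $BXB'$; each entry lies between $\vartheta^2\,\mathbf 1^\top X\mathbf 1$ and $\mathbf 1^\top X\mathbf 1$.

For a nonempty interval $I\subseteq\{1,\dots,L\}$ of tape positions, let $B_I$ be the product of the corresponding matrices $B_{\sigma_i}$. Its entries lie in $[\theta^{|I|},1]$. We prove by induction on $j\le D$ that, if $|I|\le\ell^j$, each entry of $B_I$ is computed within a factor $e^{\rho_j}$, on every tape, by a program of size $\Lambda^{O(j+1)}$. The case $j=0$ is immediate.

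For the induction step, split $I$ into $k\le\ell$ intervals of length at most $\ell^j$. Let $\hat B_1,\dots,\hat B_k$ be the computed matrices. The entries of each are within a factor $H=2\theta^{-2}$ of one another. Let $a_i$ be the integer with
$$nH\hat B_i(1,1)\le2^{a_i}<2nH\hat B_i(1,1).$$
It has $O(L\log\Lambda)$ possible values. The matrix $B_i'=2^{-a_i}\hat B_i$ has entries in $[\theta',1/n]$, where $\theta'=1/(2nH^2)$. Each entry is computed by two recursive calls, storing only $a_i$ between them.

Apply Claim 1 to $B_1',\dots,B_k'$, with the uniform initial vector and $R=\lceil1/\theta'\rceil$. We find balanced bits one at a time. Given $m_1,\dots,m_i$, estimate $w_i$ within $1/2$ by Theorem 2, and set $m_{i+1}=1$ exactly when the estimate is below $1$. We use a separate program for each bit string, taking $Z$ to be the contents of $I$ for which that string is balanced. There are fewer than $2^{\ell+1}\le4\Lambda$ such strings.

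Now $w_k\ge1/(2R)$, so some entry of $C_1\cdots C_k$ is at least $1/(2nR)$. By the observation above, every entry is at least $1/(2nR^3)$. Apply Theorem 2 with coordinate vectors at the two ends and $\zeta=\rho/(4nR^3)$. This computes the desired entry within a factor $e^\rho$. Multiplying by $2^{\sum a_i}R^{-\sum m_i}$ gives the entry of $B_I$ within a factor $e^{\ell\rho_j+\rho}$.

All stored quantities have $\Lambda^{O(1)}$ possible values, and the size in Theorem 2 is linear in $S$. So each level multiplies the size by $\Lambda^{O(1)}$, which completes the induction.

Finally, for nonempty $d$, the probability $P'(d\sigma)$ is a sum of $n^2$ positive terms. Each is a known constant times an entry of $B_{\{1,\dots,|d|\}}$. Add them one at a time, rounding the running total to a power of $e^{\delta/(4n^2)}$. The total has $\Lambda^{O(1)}$ possible values and ends within a factor $e^{\delta/2}$ of $P'(d\sigma)$. For empty $d$, the two probabilities are constants.

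Emitting $\sigma$ in proportion to these estimates gives $Q(\sigma\mid d)\ge e^{-\delta}P'(\sigma\mid d)\ge(1-\delta)P'(\sigma\mid d)$. Inequality (2) follows as in Theorem 1. The automaton writes no marks and has $\Lambda^{O(D)}$ states, where $D=O(1+\log L/\log\log\Lambda)$. ∎
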